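# Exponentially Many Representative Sets on the Regularization Path of Sparse Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissimilarity-based sparse subset selection (DS3) picks representatives of a dataset by solving a convex program whose parameter $\lambda$ is meant to control their number. We study how the selection depends on $\lambda$ for the $\ell_{1,\infty}$ penalty, that is, for the facility location linear program with uniform opening costs. We construct $N$ points in the Euclidean plane for which $2^{\Omega(N)}$ different sets are selected, and for which the number of representatives rises and falls by a factor close to two $2^{\Omega(N)}$ times. The dimension and the order of the exponent are optimal. The example survives generic perturbations of small constant size, and it arises with high probability in large samples from a suitable mixture of well-separated discs. We also show that, for planar data, minimizing the number of representatives over a given interval of $\lambda$ is NP-hard to approximate within any constant below two. Many representatives in these examples have exponentially small weights, but a finely tuned variant moves a weight between zero and one exponentially often. Finally, under Gaussian noise of size $\sigma$ on the dissimilarities and for $\lambda\le\Lambda$, we give bounds polynomial in the data size and $\Lambda/\sigma$ on the expected length of the path and, for $\ell_{1,p}$ penalties with $1<p<\infty$, on the expected number of selected sets.

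## 1 Introduction

Summarizing a dataset by a few of its own elements requires deciding how many to keep. The DS3 method of Elhamifar, Sapiro and Sastry [1], which extends [2], leaves this decision to the weight $\lambda$ of a row-sparsity penalty. Its analysis treats very small and very large $\lambda$, and shows that separated groups are not mixed when $\lambda$ is below a threshold. Elsewhere, increasing $\lambda$ is expected to reduce the number of representatives. The experiments in [1], which use the $\ell_{1,\infty}$ penalty, tune the method to return a prescribed number of them.

For the underlying integer program this expectation is correct: the optimal number of representatives is nonincreasing in $\lambda$, so it changes fewer than $N$ times on $N$ points. We ask how much of this structure the convex program keeps.

### 1.1 Prior Work on Regularization Paths

Later analyses of exemplar relaxations give conditions under which the solution is integral and recovers planted clusters [3], [4], [5]. They concern a suitable value of the parameter and do not describe the whole path. Work on paths falls into two groups.

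The first group gives worst-case examples. Exponential paths are known for parametric linear programs [6], support vector machines [7] and the Lasso [8]. Průša and Werner [9] encode general linear programs in several relaxations, including that of facility location. In view of [6] and [9], one would expect an exponential path for arbitrary, exactly specified costs. These works do not provide one for planar data with uniform opening costs, or one that tolerates noise.

The second group studies noise. Perturbation gives polynomial bounds for shadows of linear programs with noisy constraints [10], for the Lasso path [11], and for trade-off curves of binary problems [12]. In the other direction, Black [13] and Black and Xue [14] construct polytopes whose parametric paths stay exponential for large families of objectives. These are the closest stable examples that we know. They rely on designing the polytope. In DS3 the polytope and the penalty are fixed, the data enter only through the costs, and we allow every cost to be perturbed.

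We borrow three ideas. Repeated folding by absolute values appears in the polyhedral approximations of Ben-Tal and Nemirovski [15]. Assembling linear systems from copying and addition gadgets follows [9]. Hiding an instance of PARTITION in an exponential path follows Disser and Skutella [16].

### 1.2 Paper Contributions

Our first three results concern the $\ell_{1,\infty}$ penalty, with identical source and target sets in the plane.

– We give an example with $2^{\Omega(N)}$ representative sets whose sizes oscillate. It tolerates small constant errors in all dissimilarities and all relative cluster sizes, provided there are no ties (Theorem 1).

– We give a finely tuned example in which one point is fully selected and fully dropped $2^{\Omega(N)}$ times (Theorem 2).

– We show that it is NP-hard to approximate the smallest number of representatives on a given interval of $\lambda$ within any constant below two (Theorem 3).

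– We prove upper bounds under Gaussian noise. They show that a stable exponential example needs both the $\ell_\infty$ norm and small weights (Theorem 4).

## 2 Subset Selection along the Path

In this section, we recall the program and define the data that we use.

### 2.1 Problem Statement

Let $D=(d_{ij})\in\mathbb R^{M\times N}$ hold the dissimilarities between $M$ sources and $N$ targets. Write $d_i$ and $z_i$ for the rows of $D$ and $Z$. For $1<p\le\infty$ and $\lambda>0$, DS3 solves

$$\min_Z\ J(Z)=\lambda\sum_i\|z_i\|_p+\langle D,Z\rangle\quad\text{s.t.}\quad \mathbf 1^\top Z=\mathbf 1^\top,\ Z\ge0.\tag{1}$$

The *representatives* are the indices of the nonzero rows, and the *weight* of $i$ is $y_i=\|z_i\|_\infty$. A set $R$ is *on the path* if, throughout some open interval of $\lambda$, the solution is unique and has representative set $R$. Except in Theorem 4, we take $p=\infty$ and let the sources and targets coincide.

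### 2.2 Dissimilarities

**Definition 1.** A *template* is a finite set of *sites* $q\in\mathbb R^2$ with *masses* $\omega_q\ge4$. An *$\varepsilon$-sample at scale $T\ge1$* is a dataset in which each element $i$ is attached to a site $q(i)$, the number of elements at $q$ is $n_q$, and

$$|n_q/T-\omega_q|\le\varepsilon,\qquad \big|d_{ij}-\|q(i)-q(j)\|_2\big|\le\varepsilon\qquad\text{for all }q,i,j.$$

For example, the second condition holds for points placed within $\varepsilon/2$ of their sites, with Euclidean distances.

**Definition 2.** A matrix is *generic* if no two of its rows have the same sum over a set of three or more columns.

A random matrix with a density is almost surely generic. So is the distance matrix of random planar points with a joint density. Indeed, the set of columns contains a third point, and a tie confines that point to a curve.

## 3 The Construction

In this section, we describe linear systems that fold an interval repeatedly, and then turn them into sets of sites.

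### 3.1 Folding Circuits

**Definition 3.** A *folding circuit* is a planar directed acyclic graph with one input node $o$, of value $x\in[0,1]$, and gates of four kinds,

$$\tfrac12,\qquad u/3,\qquad (u+u')/3,\qquad |u-u'|/3,$$

where $u,u'$ are the values of the predecessors. A gate of the last kind is a *fold*. The input has one successor, which is a gate $u/3$. Every gate has at most one successor, except that a gate $u/3$ with no fold among its ancestors may have two.

All gate values lie in $[0,1/2]$. The divisions by three make errors decay along the circuit.

We associate a linear system with the circuit. Each node $g$ has a variable $t_g$. A constant gate has the equation $t_g+t_g=1$. Every other gate has two more variables $h_g,w_g$ and the equations

$$h_g+h_g+h_g=w_g,\qquad t_g=h_g.$$

According to its kind, it also has $w_g=u$, or $w_g=u+u'$, or three further variables with

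$$a_g+m_g=u,\qquad b_g+m_g=u',\qquad w_g=a_g+b_g.$$

Here $u,u'$ stand for the variables of the predecessors.

Let $V$ index all the variables, which we collect in a vector $t=(t_v)_{v\in V}$. Let $P$ be the set of solutions in $[0,1]^V$. Let $t^*(x)\in P$ be the solution with $t_o=x$ and $m_g=\min(u,u')$ at every fold. It evaluates the circuit and is piecewise affine in $x$. A *corner* is a point of $(0,1)$ near which $t^*$ is not affine.

**Example 1 (the ladder).** Put $x_0=x/3$ and $x_k=|x_{k-1}-c_k|/3$ for $1\le k\le n$. With $\beta_k=3^kc_k$, the functions $\phi_k=3^{k+1}x_k$ satisfy $\phi_0=x$ and $\phi_k=|\phi_{k-1}-\beta_k|$. Suppose that $\beta_k>\sum_{l>k}\beta_l$ for all $k$ and that $\sum_k\beta_k<1$. Solving backwards shows that the zeros of $x_n$ are exactly the $2^{n-1}$ distinct numbers

$$\beta_1\pm\beta_2\pm\dots\pm\beta_n\in(0,1).\tag{2}$$

Each is a corner, being an isolated zero of a nonnegative coordinate of $t^*$. The *ladder* generates its constants by $c_1=(1/2)/3$ and $c_{k+1}=(c_k/3)/3$. It is a folding circuit with $\beta_k=\frac12 3^{1-k}$.

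### 3.2 Planar Layout

Call $t_v$ and $1-t_v$ *literals*. Each equation above says that a sum of at most four literals equals one, and each variable occurs at most four times. Form the incidence graph of variables and equations, with one edge per occurrence. It has maximum degree four. It is planar, because each gate is replaced by a planar piece with at most three connections, all on its outer face.

A planar graph of maximum degree four on $k$ vertices can be drawn, in polynomial time and in area $O(k^2)$, with vertices in $\mathbb Z^2$ and edges as internally disjoint lattice paths [17]. Parallel edges are subdivided first. Given any such drawing, we magnify it by six, add a small rectangular detour to each edge, and magnify by two. Then every edge has a bend, and all vertices and bends lie in $2\mathbb Z^2$.

A *cell* is a lattice point of the drawing that is not an equation vertex. A variable *owns* the cells at its vertex and on its edges. Put $\zeta=1/50$. Each cell $c$ gets a direction $\nu_c\in\{(\pm1,\pm1)/\sqrt2\}$, where $\nu_o$ makes an acute angle with the only edge at $o$. The sites, each with an auxiliary radius $\alpha_q$, are as follows.

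| Site | Type | Radius |
|---|---|---|
| $c^\pm=c\pm\zeta\nu_c$, for each cell $c$ | heavy | $3\zeta$ |
| one extra site $\ast=o-5\zeta\nu_o$ | heavy | $5\zeta$ |
| the midpoint of each two consecutive cells | light | $1/2$ |
| each equation vertex | light | $1$ |

Let $B_q$ be the set of sites at distance less than $\alpha_q$ from $q$. Then $B_{c^\pm}=\{c^+,c^-\}$ and $B_\ast=\{\ast,o^-\}$.

For a light site $q$, the two sites of an adjacent cell lie at distances $(\alpha_q^2\mp\sqrt2\,\alpha_q\zeta+\zeta^2)^{1/2}$. All remaining sites other than $q$ lie at distance more than $\alpha_q+0.07$. So $B_q$ consists of $q$ and one site of each adjacent cell. Distinct sites are at least $1/25$ apart, and

$$\big|\,\|r-q\|_2-\alpha_q\big|\ge1/100\qquad\text{for all sites }q,r.\tag{3}$$

Now put numbers on the sites so that light sites get zero and every $B_q$ sums to one. If the site $v^+$ at the vertex of a variable $v$ gets $t_v$, then every heavy site owned by $v$ *carries* $t_v$ or $1-t_v$. The site $\ast$, which we regard as owned by $o$, carries $t_o$.

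At a bend, we can choose $\nu_c$ so that the two neighboring balls contain either the same site of $c$ or different sites. We use one bend on each edge to deliver the required literal to its equation. The ball of an equation vertex then expresses that equation.

For $t\in[0,1]^V$, let $\iota(t)$ be the vector of carried literals, extended by zero on light sites. The two sites of a cell sum to one, so

$$\sum_q\iota(t)_q=\#\{\text{cells}\}+t_o.\tag{4}$$

Consequently, changing $\lambda$ will act only on the input of the circuit. The masses are chosen in Lemma 2.

## 4 Theoretical Analysis

In this section, we state the results. All proofs are in the appendix.

### 4.1 An Exponential Path That Survives Noise

**Theorem 1.** *There are absolute constants $\varepsilon,C>0$ with the following property. For every $n\ge2$ and $\eta\in(0,1)$ there is a template with at most $Cn/\eta$ sites, at mutual distances at least $1/25$ and with masses at most $C$, such that every generic $\varepsilon$-sample, at any scale $T$, admits open intervals*

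$$I_1<I_2<\dots<I_{2^n-1}\quad\text{in }(0,CT]$$

*on each of which (1) with $p=\infty$ has a unique, constant solution. The representative sets $R_1,\dots,R_{2^n-1}$ are distinct, and $|R_k|\ge(2-\eta)|R_l|$ whenever $k$ is even and $l$ is odd.*

**Corollary 1.** *Fix $\eta$. There are constants $c,C'>0$ such that the conclusion of Theorem 1 holds in each of the following settings.*

*(a) With probability at least $1-1/N$, for a fixed list of $N=\Theta(n)$ planar points and $T=O(1)$, after independent Gaussian noise of standard deviation $0<\sigma\le c/\sqrt{\log N}$ is added either to all coordinates or to all entries of the distance matrix.*

*(b) With probability at least $1-1/n$, for any number $N\ge C'n\log n$ of independent points from a fixed mixture of uniform distributions on $O(n)$ disjoint discs of equal radius.*

We take $\varepsilon\le1/200$, so all dissimilarities within a site are smaller than all those between sites. The data therefore satisfy the joint partition hypothesis of the clustering theorem in [1]. That hypothesis cannot yield monotonicity, or a subexponential bound on the path.

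**Remark 1.** No path has more than $2^N$ sets, so the order of the exponent is optimal. The dimension is also optimal. For points on a line, the facility location linear program always has an integral optimal solution [18]. A unique solution then has exactly $\sum_i y_i$ representatives. This sum strictly decreases whenever the unique solution changes as $\lambda$ grows, so there are at most $N$ sets on the path.

### 4.2 Representatives of Full Weight

Many representatives in Theorem 1 have exponentially small weights. In the worst case, discarding small weights does not simplify the path.

**Theorem 2.** *For every $n\ge2$ there are $O(n)$ points in the Euclidean plane, one of them denoted $i$, and values $\lambda_1<\dots<\lambda_{2^{n-1}}$, such that every solution of (1) with $p=\infty$ and $\lambda=\lambda_k$ has $y_i=0$ for odd $k$ and $y_i=1$ for even $k$.*

### 4.3 Tuning the Regularization Parameter

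Although (1) is convex for each $\lambda$, searching over $\lambda$ can be intractable.

**Theorem 3.** *Fix $\eta\in(0,1)$ and $p=\infty$. Given rational points in the Euclidean plane, an interval $I$ and an integer $K$, it is NP-hard to distinguish between the following cases:*

*(i) for some $\lambda\in I$, some solution of (1) has at most $K$ representatives;*

*(ii) for every $\lambda\in I$, every solution has at least $(2-\eta)K$ representatives.*

*The hard instances keep their answers when each dissimilarity changes by at most an inverse polynomial in $N$.*

### 4.4 Limits of the Construction

**Theorem 4.** *Let $M\ge2$. Obtain $D$ from an arbitrary $M\times N$ matrix by adding independent Gaussian noise of standard deviation $\sigma>0$ to each entry. For each fixed $\lambda$, the solution $Z(\lambda)$ is almost surely unique, and the following hold for every $\Lambda>0$.*

*(a) For $1<p\le\infty$ and any fixed $0<\lambda_1<\dots<\lambda_m\le\Lambda$, with the entrywise $\ell_1$ norm,*

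$$\mathbb E\sum_{k<m}\|Z(\lambda_{k+1})-Z(\lambda_k)\|_1\le MN^{3/2}(\Lambda/\sigma)^{1/2}.$$

*(b) For $1<p<\infty$, the expected number of sets on the path in $(0,\Lambda]$ is at most*

$$1+2M\sqrt N\,\Lambda/\sigma+4pM^3N^2(\Lambda/\sigma)^{3/2}.$$

By (a), the behavior in Theorem 2 cannot survive such noise when $\Lambda/\sigma$ is polynomial. By (b), the two penalties proposed in [1] behave very differently. Take the noisy matrix of Corollary 1(a) with $\sigma=c/\sqrt{\log N}$ and $\Lambda=CT$. The expected number of sets is $2^{\Omega(N)}$ for $p=\infty$ and $O(N^5\log N)$ for $p=2$.

## 5 Conclusion

The regularization path of DS3 with $p=\infty$ can be exponential and far from monotone, even for noisy, well-separated planar clusters. Tuning its parameter on a given interval is NP-hard. Guarantees for the whole path therefore need assumptions beyond low dimension, separation and noise. Our templates are designed and our constants are not optimized. We do not know whether a simple distribution, such as the uniform distribution on a square, gives a superpolynomial path.

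## Appendix: Proofs of Theoretical Results

We use two lemmas. The first shows that a linear objective forces a circuit to be evaluated correctly. The second transfers this to (1). Implied constants in both are absolute. We write $\operatorname{res}(t)$ for the sum of the absolute residuals of the equations at $t$.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, with $\delta=1/(4C_0)$ and $S=2C_0$, every folding circuit has the following properties.*

*(a) Every $\tilde t\in[0,1]^V$ is within $\ell_1$ distance $C_0\operatorname{res}(\tilde t)$ of $P$.*

*(b) $\|t^*(x)-t^*(x')\|_1\le C_0|x-x'|$.*

*(c) Let $f$ be the indicator vector of the variables $t_g$ of folds, and let $\|f'-f\|_\infty\le\delta$. Every minimizer of $\langle f',t\rangle+st_o$ over $P$ has the form $t^*(x)$. For each corner $x$, there is an open interval of $s\in[-S,S]$ on which $t^*(x)$ is the only minimizer. These intervals are ordered oppositely to the corners.*

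*Proof.* Suppose that nonnegative numbers satisfy

$$\Delta_g\le\rho_g+\tfrac13\sum_{g'\to g}\Delta_{g'}\tag{5}$$

at every gate. Gates have at most two successors and the input has one. Summing over the gates therefore gives $\sum_g\Delta_g\le3\sum_g\rho_g+\Delta_o$.

In each use below, $\Delta_g$ is the absolute difference between the values of $t_g$ in two vectors, and the other variables of gate $g$ differ by $O(\rho_g+\sum_{g'\to g}\Delta_{g'})$. The two vectors are then at $\ell_1$ distance $O(\sum_g\rho_g+\Delta_o)$. Taking $\rho_g=0$ proves (b).

For (a), let $\rho_g$ be the total residual of the equations of $g$ at $\tilde t$. Set $t_o=\tilde t_o$ and process the gates in topological order. At a fold put $m_g=\min(\tilde m_g,u,u')$. The equations determine all other variables. By induction every gate has $t_g\le1/2$ and $w_g\le1$, so $t\in P$. At a fold,

$$w_g=\max(u+u'-2\tilde m_g,\ |u-u'|).$$

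This expression is 1-Lipschitz in each of $u,u'$, and it equals $\tilde a_g+\tilde b_g$ at $(\tilde a_g+\tilde m_g,\ \tilde b_g+\tilde m_g)$. This gives (5), which is immediate for the other gates. Moreover, $\tilde m_g\le\min(\tilde u,\tilde u')+\rho_g$, so $0\le\tilde m_g-m_g\le\rho_g+\sum_{g'\to g}\Delta_{g'}$. The equations bound the remaining differences, and (a) follows.

For (c), compare $t\in P$ with $t^*=t^*(t_o)$. At a fold,

$$t_g=|u-u'|/3+\rho_g,\qquad m_g=\min(u,u')-\tfrac32\rho_g,\qquad\text{where }\rho_g=\tfrac23\min(a_g,b_g).$$

Put $\rho_g=0$ at other gates and $\rho=\sum_g\rho_g$. Then (5) holds, so $\|t-t^*\|_1\le C_0\rho$.

A gate with two successors has no fold among its ancestors, so it has $\Delta_g=0$. Summing (5) now gives the sharper bound $\sum_g\Delta_g\le\frac32\rho$. At each fold, $t_g-t_g^*\ge\rho_g-\frac13\sum_{g'\to g}\Delta_{g'}$. Hence $\langle f,t-t^*\rangle\ge\rho/2$ and $\langle f',t-t^*\rangle\ge\rho/4$. Thus $t^*(x)$ is the unique minimizer of $\langle f',t\rangle$ on the slice $P\cap\{t_o=x\}$.

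It follows that $F(x)=\langle f',t^*(x)\rangle$ is convex. It is piecewise affine, and it is $S$-Lipschitz by (b). If $F$ is affine on an interval, then convex combinations of the minimizers at its endpoints minimize their own slices. By uniqueness, $t^*$ is affine there too. So $F'(x-)<F'(x+)$ at every corner, and $x$ is the unique minimizer of $F(x)+sx$ whenever $-F'(x+)<s<-F'(x-)$. ∎

For a feasible $Z$, define the *site weights* $y_q=\sum_{i:\,q(i)=q}y_i$, and write $y(B_q)=\sum_{r\in B_q}y_r$. In the next lemma $P$ may be larger than the solution set of the system. We need this freedom only for Theorem 2.

**Lemma 2.** *Consider a system laid out as in Section 3.2, with edges of length at most $L$. Let $f\in\{0,1\}^V$, and let $P\subseteq[0,1]^V$ be a polytope with the property in Lemma 1(a). There are masses $4\le\omega_q=O(L)$ and numbers $S<\lambda_0=O(L)$ and $\varepsilon_0=\Omega(L^{-2})$ such that every $\varepsilon$-sample with $\varepsilon\le\varepsilon_0$ determines a vector $f'$, with $\|f'-f\|_\infty\le\delta\varepsilon/\varepsilon_0$, for which the following holds.*

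*Let $|s|\le S$ and $\lambda=T(\lambda_0+s)$. Let $\mathcal M_s$ consist of those minimizers of $\langle f',t\rangle+st_o$ over $P$ that satisfy all equations, and suppose it is nonempty. Then:*

*(i) every solution of (1) has site weights $\iota(t)$ for some $t\in\mathcal M_s$;*

*(ii) every $t\in\mathcal M_s$ gives a solution $Z(t)$ with one representative at each site where $\iota(t)$ is positive, and no others;*

*(iii) if $D$ is generic, these are the only solutions.*

*Proof.* **Error bound.** For nonnegative site weights $y$, put

$$E(y)=\sum_q|1-y(B_q)|+\sum_{q\text{ light}}y_q.$$

Let $E_v$ be the part of this sum from the heavy sites owned by $v$ and the midpoints on its edges. Put $\tilde t_v=\min(y_{v^+},1)$. Walking outwards from the vertex of $v$, one ball at a time, gives $|y_q-\iota(\tilde t)_q|\le2E_v$ at every heavy site owned by $v$.

There are $O(L)$ such sites, and $v$ occurs at most four times. Therefore $\|y-\iota(\tilde t)\|_1=O(L)E(y)$ and $\operatorname{res}(\tilde t)=O(E(y))$. The map $\iota$ is $O(L)$-Lipschitz in $\ell_1$. By the assumption on $P$, there is $t\in P$ with

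$$\|y-\iota(t)\|_1\le\kappa E(y),\qquad 1\le\kappa=O(L).\tag{6}$$

**Masses.** Give each light site mass $W=800(S+2)\kappa$. Define the *gain* of a site $r$ by

$$G_r=\sum_q\omega_q(\alpha_q-\|r-q\|_2)_+.$$

A light site lies only in its own ball, so its gain is at most $W$. Put $f_{v^+}=f_v$ for each variable $v$, and $f_q=0$ at all other heavy sites. We choose the heavy masses so that $G_q=\lambda_0-f_q$ at every heavy site.

These equations split into independent blocks. Apart from fixed terms of size $O(W)$ from the light sites, the gains at an ordinary cell are

$$\zeta\,(3\omega_++\omega_-,\ \ \omega_++3\omega_-),$$

and those at $(o^+,o^-,\ast)$ are

$$\zeta\,(3\omega_++\omega_-,\ \ \omega_++3\omega_-+\omega_\ast,\ \ 5\omega_\ast).$$

Both blocks are invertible. The solutions are $\frac{\lambda_0}{\zeta}(\frac14,\frac14)+O(W)$ and $\frac{\lambda_0}{\zeta}(\frac{11}{40},\frac7{40},\frac15)+O(W)$. Take $\lambda_0\ge3W$ to be a sufficiently large constant multiple of $W$. Then all masses lie between $W$ and $O(W)$.

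**Perturbation.** Consider an $\varepsilon$-sample with $\varepsilon\le1/200$. Put $\alpha_j=\alpha_{q(j)}$, and let $\chi_{ij}$ be the indicator of $q(i)\in B_{q(j)}$. By (3), $|\alpha_j-d_{ij}|\ge1/200$, and $d_{ij}<\alpha_j$ exactly when $\chi_{ij}=1$. Define

$$G_i=\frac1T\sum_j\chi_{ij}(\alpha_j-d_{ij}),\qquad \hat f_q=\lambda_0-\max_{i:\,q(i)=q}G_i.\tag{7}$$

Each site lies in a bounded number of balls, so $G_i=G_{q(i)}+O(W\varepsilon)$. By (4), there is a vector $f'$ such that

$$\Phi_s(t):=\sum_{q\text{ heavy}}(\hat f_q+s)\,\iota(t)_q=\langle f',t\rangle+st_o+\text{a term independent of }t.\tag{8}$$

It satisfies $\|f'-f\|_\infty=O(LW\varepsilon)$. Let $\varepsilon_0\le1/200$ be a sufficiently small constant multiple of $1/(LW)$. This gives the stated bound on $f'$. It also gives $|\hat f_q+s|\le S+2$ at heavy sites and $\hat f_q+s\ge W$ at light sites.

**Optimality.** For feasible $Z$, the relations $\sum_iz_{ij}=1$ and $0\le z_{ij}\le y_i$ give the identity

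$$\frac{J(Z)-\sum_j\alpha_j}{T}=\sum_i(\lambda_0+s-G_i)\,y_i+\frac1T\sum_{i,j}|\alpha_j-d_{ij}|\,|z_{ij}-\chi_{ij}y_i|.\tag{9}$$

For each $j$ we have $\sum_i|z_{ij}-\chi_{ij}y_i|\ge|1-y(B_{q(j)})|$. Also $n_q/T\ge W/2$. With $t$ from (6), the right side of (9) is therefore at least

$$\sum_{q\text{ heavy}}(\hat f_q+s)y_q+\frac W{400}E(y)\ \ge\ \Phi_s(t)+\frac W{800}E(y)\ \ge\ \min_P\Phi_s.\tag{10}$$

Conversely, let $t\in\mathcal M_s$. At each site $q$, give weight $y_i=\iota(t)_q$ to one element of largest gain and zero to the others. Set $z_{ij}=\chi_{ij}y_i$. Every ball sums to one, so this matrix $Z(t)$ is feasible. Since $\chi_{ii}=1$, its row maxima are the $y_i$. It attains the bound (10), which proves (ii).

Every solution must thus make all these inequalities tight. This forces $E(y)=0$ and $y=\iota(t)$ with $t\in\mathcal M_s$, proving (i). It also forces $z_{ij}=\chi_{ij}y_i$, with positive weight only on elements of largest gain at their sites.

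For two elements at one site, the difference of their gains is $1/T$ times the difference of their row sums over a common set of at least three columns. If $D$ is generic, each site therefore has a unique element of largest gain. This proves (iii). ∎

**Proof of Theorem 1.** Take the ladder and append to $x_n$ a *tail* of $m$ gates $u/3$.

Stage $k$ of the ladder consists of the gates $c_k$, $c_k/3$ and $x_k$. It receives two edges from the previous stage and sends two to the next. Fix one lattice drawing of its incidence graph in a rectangle, with the incoming edges on the left and the outgoing edges on the right at the same heights. Concatenate copies of it, and treat the tail in the same way. The two ends and the junction need only fixed additional drawings. This gives $L=O(1)$ and $O(n+m)$ sites. Apply Lemma 2 with $f$ from Lemma 1(c), and take $\varepsilon=\varepsilon_0$.

By (2), $x_n$ has $2^{n-1}$ zeros, all of them corners. Between two consecutive zeros, $x_n$ is positive and hence not affine, so there is another corner. We obtain $2^n-1$ corners at which $x_n$ is alternately zero and positive. Lemmas 1(c) and 2 give each an open interval of $\lambda$ on which $Z(t^*(x))$ is the unique solution. The intervals come in the reverse order.

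Each of these points $t^*(x)$ uniquely minimizes a linear function, so it is a vertex of $P$. A vertex is determined by which of the bounds $0\le t_v\le1$ are tight. The representative set reveals this, since it shows which of the sites $v^+$ and $v^-$ have positive weight. Hence the sets are distinct.

Let $K_1\ge m$ be the number of cells owned by variables of the tail gates. Let $K_0$ be the number of heavy sites outside these cells, so that $K_0=O(n)$ independently of $m$.

If $x_n=0$, all tail variables vanish. Each tail cell then has one representative, so there are at most $K_1+K_0$ in total. If $x_n>0$, all tail variables lie in $(0,1)$, so there are at least $2K_1$. Choose $m=O(n/\eta)$ with $K_0\le\eta K_1/2$. The ratio is then at least $2/(1+\eta/2)\ge2-\eta$. ∎

**Proof of Corollary 1.** For (a), take $T=1/\varepsilon$ and put $\lceil T\omega_q\rceil$ points at each site. For small $c$, a Gaussian tail bound and a union bound show that, with probability at least $1-1/N$, no dissimilarity changes by more than $\varepsilon$.

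For (b), use discs of radius $\varepsilon/2$ about the sites, with probabilities proportional to the masses, and put $T=N/\sum_q\omega_q$. By Chernoff's bound, $|n_q/T-\omega_q|>\varepsilon$ has probability at most $2e^{-\varepsilon^2T/(3C)}$. A union bound over the $O(n)$ sites suffices.

In both cases $D$ is almost surely generic. ∎

**Proof of Theorem 2.** Take the ladder without a tail, with polytope $P_1$. Take a second circuit consisting of an input $o'$ of value $x'$ and a chain of $2n$ gates $u/3$. Its polytope is a segment $P_2=\{x'e:0\le x'\le1\}$, where $\|e\|_1\le C_0$ by Lemma 1(b). Add one equation saying that the second output equals $x_n+x_n$. On $P_1\times P_2$, it reads

$$x'=2\cdot3^{2n}x_n.\tag{11}$$

Draw the chain to the right of the ladder, so that $L=O(1)$. Only $o$ receives an extra site $\ast$. Apply Lemma 2 with $P=P_1\times P_2$, extending $f$ by zero. The required error bound holds because it holds for both factors.

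Choose a constant $\varepsilon_1\le\varepsilon_0/2$, and a generic Euclidean $\varepsilon_1$-sample at scale $1/\varepsilon_1$. It has $O(n)$ points. On $P_2$ the objective is $\gamma x'$, where $\gamma=\langle f',e\rangle=O(\varepsilon_1)$. We adjust the sample to make $\gamma$ vanish.

Choose a midpoint on the edge at $o'$ that is not adjacent to the vertex $o'$. The two heavy sites in its ball carry $t_{o'}$ and $1-t_{o'}$. Translate all points of this midpoint by $\xi$ along the edge, toward the first of these sites, where $|\xi|\le\varepsilon_0/2$. The data remain an $\varepsilon_0$-sample.

As $\xi$ grows, the distances from the moved points to the points of the first site decrease at rate at least $1/2$. Their distances to the points of the second site increase at rate at least $1/2$. By (7) and (8), $f'_{o'}$ decreases continuously at rate at least one, and no other coordinate of $f'$ changes. For small enough $\varepsilon_1$, the intermediate value theorem gives a $\xi$ with $\gamma=0$.

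For $s$ in the interval of a corner $x$ of the ladder, the minimizers over $P$ now form the set $\{t^*(x)\}\times P_2$. If $x$ is a zero of $x_n$, then (11) selects $x'=0$. If $x$ is one of the $2^{n-2}$ zeros of $x_{n-1}$, then $x_n=c_n/3=\frac123^{-2n}$, and (11) selects $x'=1$. The zeros $x$ of $x_{n-1}$ are more than $2\beta_n$ apart, and each lies between the zeros $x\pm\beta_n$ of $x_n$. This gives the required alternation of the weight of the site $o'^+$.

The translation does not affect the gains at $o'^+$, so this site keeps a unique element $i$ of largest gain. By the equality conditions in the proof of Lemma 2, every solution has $y_i=x'$. ∎

**Proof of Theorem 3.** We reduce from PARTITION: given positive integers $A_1,\dots,A_n$, decide whether $A_1\pm A_2\pm\dots\pm A_n=0$ for some signs. Choose the least integer $H$ with $3^{-H}\sum_kA_k<3^{-n}$, and put

$$\beta_k=\tfrac123^{1-k},\qquad\beta_k'=\beta_k-\tfrac12A_k3^{-H}.$$

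We have $\beta_k-\sum_{l>k}\beta_l>\frac343^{-n}$ and $\sum_k|\beta_k-\beta'_k|<\frac123^{-n}$. So (2) applies to both sequences. Two different signed sums of the $\beta_k$ differ by more than $\frac323^{-n}$. A common zero must therefore use the same signs in both sequences, and it exists exactly when the PARTITION instance is solvable.

The constants $3^{-k}\beta_k$ arise from $1/2$ by repeated division. Each constant $3^{-k}\beta'_k$ equals $\theta/6$, where $\theta\in(0,1)$ has a ternary expansion of polynomial length. Write $\theta=\theta_1+\theta_2$, where both terms have ternary digits in $\{0,1\}$. Horner's rule computes $\theta_1/2$ and $\theta_2/2$ by gates $u/3$ and $(u+\frac12)/3$. One more gate gives $\theta/6$, omitting a term if it is zero. We use a separate tree of gates for each constant.

Feed $x_0=x/3$ into two chains of folds, one for each sequence, and output $(x_n+x_n')/3$. The underlying graph has only one cycle, so this is a folding circuit, of polynomial size $k$. Its output vanishes exactly at the common zeros, and these are corners.

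Draw the system in area $O(k^2)$ and magnify by an integer $\mu$. Reroute the only edge at the output variable so that it winds through an empty square of side $\Theta(\mu)$. Then complete the layout of Section 3.2. The output owns $K_1=\Omega(\mu^2)$ cells, and there are $K_0=O(\mu k^2)$ other heavy sites. A choice $\mu=O(k^2/\eta)$ gives $K_0\le\eta K_1/2$, and $L$ is polynomial.

The masses in Lemma 2 solve linear systems of constant size. Rounding multiplicities and coordinates therefore produces, in polynomial time, a rational Euclidean $(\varepsilon_0/2)$-sample at a polynomial scale $T$. Put $I=T[\lambda_0-S,\lambda_0+S]$ and $K=K_1+K_0$.

If a common zero exists, Lemmas 1(c) and 2(ii) give a solution with at most $K$ representatives. Otherwise the output lies in $(0,1)$ for every $x$. Lemmas 1(c) and 2(i) then give at least $2K_1\ge(2-\eta)K$ representatives in every solution with $\lambda\in I$. Both statements survive changes of size $\varepsilon_0/2=\Omega(N^{-2})$ in the dissimilarities. ∎

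**Proof of Theorem 4.** For fixed $\lambda$, the optimal value is concave in $D$, and every solution is a supergradient. So the solution is unique for almost every $D$.

*Part (a).* Add $\frac\mu2\|Z\|_F^2$ to the objective, with $\mu>0$. By strong convexity, the minimizer $Z$ is unique and Lipschitz in $(\lambda,D)$. The optimal value is concave with gradient $(\tau,Z)$, where $\tau=\sum_i\|z_i\|_p$. Its Hessian exists almost everywhere and is symmetric and negative semidefinite. Hence

$$\Big|\frac{\partial z_{ij}}{\partial\lambda}\Big|^2\le\Big|\frac{\partial\tau}{\partial\lambda}\Big|\,\Big|\frac{\partial z_{ij}}{\partial d_{ij}}\Big|.$$

Since $\tau\in[0,N]$ is monotone in $\lambda$, the first factor on the right has integral at most $N$. The entry $z_{ij}\in[0,1]$ is monotone in $d_{ij}$, whose density is at most $1/\sigma$. So the second factor has expectation at most $1/\sigma$. By Cauchy–Schwarz,

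$$\mathbb E\int_0^\Lambda|\partial z_{ij}/\partial\lambda|\,d\lambda\le\sqrt{N\Lambda/\sigma}.$$

Sum over $i,j$ and let $\mu\to0$. At each $\lambda_k$, the minimizer converges almost surely to $Z(\lambda_k)$. Bounded convergence gives (a).

*Part (b).* Let $p^*=p/(p-1)$. A feasible $Z$ is optimal exactly when there is $\alpha\in\mathbb R^N$ such that each row minimizes $\lambda\|z\|_p-\langle\alpha-d_i,z\rangle$ over $z\ge0$. This implies

$$\|(\alpha-d_i)_+\|_{p^*}\le\lambda,\qquad \alpha_j=d_{ij}+\lambda\,(z_{ij}/\|z_i\|_p)^{p-1}\ \text{ if }z_{ij}>0.\tag{12}$$

For a zero row, the first condition is also sufficient. By (12), $Z$ determines $\alpha$, and $0\le\alpha_j-\min_id_{ij}\le\lambda$.

For solutions $Z,Z'$ at $\lambda,\lambda'\le\Lambda$, we claim that

$$\|\alpha-\alpha'\|_\infty\le|\lambda-\lambda'|+4pM\Lambda\|Z-Z'\|_1.\tag{13}$$

If $\|Z-Z'\|_1\ge1/(2M)$, this follows from $\|\alpha-\alpha'\|_\infty\le\Lambda$. Otherwise, for each $j$ choose $i$ with $z_{ij}\ge1/M$. Then $z_{ij}$, $z'_{ij}$, $\|z_i\|_p$ and $\|z'_i\|_p$ are all at least $1/(2M)$. The logarithms of the two powers in (12) therefore differ by at most $4(p-1)M\|Z-Z'\|_1$. The powers lie in $(0,1]$, so they differ by no more. This proves (13).

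We now leave out one row, in the spirit of [11], [12]. Fix $i$, and let $\alpha(\lambda)$ be the multiplier of the problem without row $i$. Write $d_i=d_i^\perp+\xi\mathbf 1$ with $d_i^\perp\perp\mathbf 1$. The variable $\xi$ has density at most $\sqrt N/\sigma$, and it is independent of $d_i^\perp$ and of the other rows. Define $\theta(\lambda)$ by

$$\|(\alpha(\lambda)-d_i^\perp-\theta(\lambda)\mathbf 1)_+\|_{p^*}=\lambda.$$

By (12), the reduced solution with a zero row added is optimal exactly when $\xi\ge\theta(\lambda)$. So, almost surely, $i$ is a representative exactly when $\xi<\theta(\lambda)$.

The norm above decreases in $\theta$ at rate at least one wherever it is positive, and it is monotone in each coordinate of $\alpha$. Consequently,

$$|\theta(\lambda)-\theta(\lambda')|\le\|\alpha(\lambda)-\alpha(\lambda')\|_\infty+|\lambda-\lambda'|.$$

On a fixed grid of parameters, the status of $i$ changes between two neighbors only if $\xi$ lies between their thresholds. Apply (13) and part (a) to the reduced problem. The expected number of such changes is at most

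$$\frac{\sqrt N}{\sigma}\Big(2\Lambda+4pM\Lambda\cdot MN^{3/2}(\Lambda/\sigma)^{1/2}\Big).$$

Summing over $i$ and adding one bounds the expected number of different sets on the grid. Every set on the path appears on all sufficiently fine dyadic grids of $(0,\Lambda]$. Monotone convergence completes the proof. ∎
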